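# Confidence Statements for Indirectly Perturbed Causal Parents in Linear Gaussian Models with Random Target Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant causal prediction (ICP) reports causal parents of a target with a finite-sample error guarantee, but it can miss parents that interventions reach only indirectly. MMSE-ICP (Nguyen & Sabuncu, 2024) finds more parents by comparing prediction errors. However, no method can report these parents and keep ICP's guarantee at every parameter value. We show that the guarantee can be restored in linear Gaussian models when the target's coefficients alone are random, with known density and scale bounds, and the error probability is averaged over them. All other mechanisms may be adversarial, and validity needs no faithfulness. Our procedure safely checks the proposal of any search heuristic. On faithful, well-conditioned models with margin $\gamma$ and boundedly many parents and environments, it certifies the whole output of MMSE-ICP at level $\alpha$ from $\tilde O(\alpha^{-2}\gamma^{-4})$ samples. Order $\alpha^{-2}\gamma^{-2}$ is necessary. We also determine the exact local dependence on $\alpha$ for every variable in almost every model. Certification takes $\Theta(\log(1/\alpha))$ samples, takes $\Theta(\alpha^{-2/c})$ samples for an integer $c$, or is impossible. The logarithmic case consists precisely of the parents that ICP identifies.

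## 1 Introduction

Local causal discovery looks for the direct causes of one target $Y$. Its findings are used to choose expensive experiments, so it matters how often a reported cause is wrong. ICP controls this error (Peters et al., 2016). It intersects all sets of variables given which the distribution of $Y$ appears the same in every environment. With probability at least $1-\alpha$, every reported variable is a parent, whatever the sample size.

The guarantee costs power when few variables are perturbed. In Figure 1(a), both $\{X_1\}$ and $\{X_2\}$ are invariant, so ICP reports nothing. MMSE-ICP selects the minimally invariant set with the smallest prediction error and correctly reports $X_1$ (Nguyen & Sabuncu, 2024). Its analysis assumes exact tests and exact error estimates. Its authors leave open what can be guaranteed without them, for MMSE-ICP or for its greedy variant fastICP.

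```
(a)  E → X2 → X1 → Y          (b)  E → X2 → Y → X1
                                        └────────↑
```
*Figure 1: $E$ denotes the environment. For suitable coefficients, (b) generates exactly the same data as (a).*

There are two obstacles. First, Figure 1(b) shows that a method which reports $X_1$ must fail at some parameter values. One may hope that such cancellations are improbable when mechanisms are independent. Second, however, a search over many subsets can find a near-cancellation for *every* value of the target's coefficients (Section 4.1). Checking the selected subset on a fresh sample of the same size need not expose it.

We show that error control is nevertheless possible in linear Gaussian models, and we determine its price. Only the coefficients of $Y$ are random, and error probabilities are averaged over them.

- **Validity.** Algorithm 1 lets any heuristic search a small pilot sample and checks its proposal on a much larger one. It controls the error at every sample size, without faithfulness (Theorem 3.5).
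- **Power.** On faithful, well-conditioned models with a margin, it certifies everything that MMSE-ICP identifies. The sample size is polynomial in the bound on the number of parents and polylogarithmic in the number of variables (Theorem 3.6). Its factor $\alpha^{-2}$ is necessary (Proposition 4.1).
- **Exact exponents.** In almost every model, each variable has an exponent $c\in\{0,1,\dots,\infty\}$ that fixes the optimal local sample size as $\alpha\to0$ (Theorem 4.2). Under faithfulness, the exponent of a parent found by MMSE-ICP is at least the number of disjoint routes by which the perturbation reaches it (Proposition 4.3).

## 2 Background

Faithfulness holds for almost all parameters (Spirtes et al., 2000), but it does not give uniform error control (Robins et al., 2003). Strong faithfulness does, by assuming that near-cancellations are absent (Zhang & Spirtes, 2003). It can fail on most of the parameter space (Uhler et al., 2013). Our volume calculations follow the geometric view of that work and of Lin et al. (2014). The idea of replacing faithfulness by independence of mechanisms appears in Lemeire & Janzing (2013).

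Invariant ancestry search reports more variables than ICP, but its guarantee is asymptotic and concerns ancestors (Mogensen et al., 2022). Zhang et al. (2026) use mixed-integer programming to estimate invariant sets and to test for the parents common to all of them. Other recent work studies confidence regions for graphs (Kang et al., 2026) and intervals for effects after discovery (Zhao, 2026). We know of no earlier finite-sample guarantee without faithfulness for the additional parents found by MMSE-ICP.

A Bayesian posterior controls an average error when the prior on the graph and on all mechanisms is correct. Our guarantee is uniform over the graph and over all mechanisms other than that of $Y$. The rate $n^{-c/2}$ in Section 4 is a counterpart of the dimension penalty of Schwarz (1978). Lemma 3.3 applies the maximal leakage bound (Esposito et al., 2021) and evaluates the integral of Shtarkov (1987) in a Gaussian case (see Mourtada, 2023).

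## 3 Method

### 3.1 Definitions and assumptions

The variables $X_1,\dots,X_d,Y$ follow an acyclic, centered, linear Gaussian structural causal model (SCM) in each of $m$ environments. The covariance matrices $\Sigma_1,\dots,\Sigma_m$ are positive definite. The graph has an extra source node $E$ that points to every variable whose mechanism changes. We write $\mathsf{PA}$ for the parents of $Y$. In all environments,
$$Y=\beta^\top X_{\mathsf{PA}}+N_Y,\qquad N_Y\sim\mathcal N(0,\sigma^2).$$
Sample sizes are per environment.

Let $\varphi_\sigma$ be the density of $N_Y$, and let $x_{\rm rest}$ collect the non-parents. The density in environment $e$ is
$$p_e(x_{\mathsf{PA}})\;\varphi_\sigma(y-\beta^\top x_{\mathsf{PA}})\;p_e(x_{\rm rest}\mid x_{\mathsf{PA}},y).\tag{1}$$
The first factor does not depend on $\beta$. Neither does the third, which is the product of the other mechanisms divided by the first. The *nuisance* $\eta$ consists of these two factors for all $e$, together with $\sigma^2$.

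**Assumption R.** Constants $\kappa\ge1$ and $1\le s\le d$ are known. The graph and $\eta$ are arbitrary, subject to $|\mathsf{PA}|\le s$, $\sigma^2\ge1/\kappa$, and parent variances at most $\kappa$. After they are fixed, the entries of $\beta$ are drawn independently from densities that are supported on $[-\kappa,\kappa]$ and bounded by $\kappa$.

Taking $s=d$ imposes no sparsity. A procedure with output $\hat S$ is **honest at level $\alpha$** if
$$\Pr(\hat S\not\subseteq\mathsf{PA})\le\alpha$$
for every graph, nuisance and choice of densities allowed by Assumption R. The probability is over $\beta$ and the data.

For a set $U$ of variables, let $\Theta_e^U$ be the inverse of their covariance matrix in environment $e$. We omit the index when $e=1$. For a set $T$ of covariates, let $\theta_e(T)$ be column $Y$ of $\Theta_e^{T\cup\{Y\}}$. This column encodes the regression of $Y$ on $X_T$ and its minimum mean squared error $\mathsf{MMSE}(T)$. The set $T$ is *invariant* if $\theta_e(T)$ is the same for all $e$. We call a model *faithful* if every invariant set d-separates $E$ from $Y$. No other part of the usual faithfulness assumption is used.

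If $T$ is invariant, then (1) holds with $T$ in place of $\mathsf{PA}$. Conversely, any such factorization is generated by an SCM ordered as $T$, $Y$, rest. Thus the covariance tuples for which $T$ is invariant form a manifold $\mathcal I_T$ with coordinates $(\beta,\eta)$.

This also shows why $\beta$ is taken to be random. If an invariant set omits $j$, then an SCM in which $j$ is not a parent generates the same data. A procedure valid at every fixed $\beta$ can report $j$ with probability at most $\alpha$.

### 3.2 ICP and MMSE-ICP

Let $M$ be the moral graph of the subgraph on $E$, $Y$ and the ancestors of $Y$. The neighbors of $Y$ in $M$ are its parents. Let $K$ be the component of $E$ after the parents are deleted from $M$, and let $P^*$ be the set of parents with a neighbor in $K$.

A *route* to $j\in P^*$ is a path in $M$ from $E$ to $j$ whose interior lies in $K$. Let $\mu(j)\ge1$ be the largest number of routes to $j$ with disjoint interiors. We set $\mu(j)=\infty$ if $E$ and $j$ are adjacent in $M$.

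**Lemma 3.1.** *We have $Y\perp K\mid P^*$. If the model is faithful, then:*

1. *Every invariant set $T$ that omits $j\in P^*$ has $|T\cap K|\ge\mu(j)$. If $\mu(j)<\infty$, some such $T$ has size $\mu(j)+|P^*|-1$.*
2. *The set $P^*$ is minimally invariant, and no minimally invariant set has smaller MMSE.*

*Proof.* We use the fact that d-separation is equivalent to separation in the moral graph of the smallest ancestral set containing the variables involved (Lauritzen, 1996). Every path in $M$ from $K$ to $Y$ first leaves $K$ at a node of $P^*$. This gives the independence. In particular, $P^*$ is invariant.

By faithfulness, an invariant set $T$ meets every path from $E$ to $Y$ in $M$. A route to $j$, followed by the edge to $Y$, is such a path. If $j\notin T$, then $T$ meets the interior of every route to $j$, which gives the lower bound. If $\mu(j)<\infty$, Menger's theorem gives $\mu(j)$ nodes that meet all these interiors. Together with $P^*\setminus\{j\}$, they separate $E$ from $Y$.

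By part 1, no proper subset of $P^*$ is invariant. For any invariant $T$, the set $T\cap(K\cup P^*)$ meets every route and is therefore invariant. A minimally invariant $T$ thus lies in $K\cup P^*$. Hence $\mathsf{MMSE}(P^*)=\mathsf{MMSE}(P^*\cup T)\le\mathsf{MMSE}(T)$. ∎

In a faithful model with exact tests, ICP therefore returns $\{j\in P^*:\mu(j)=\infty\}$. MMSE-ICP returns $P^*$ if errors are not tied. Nguyen & Sabuncu (2024) state that their output is all of $\mathsf{PA}$ whenever every parent descends from $E$. This needs a correction: adding $X_2\to Y$ to Figure 1(a) gives $P^*=\{X_2\}$. Our aim is to certify $P^*$.

### 3.3 Certifying causal parents

If we could discard the covariates in $K$, ICP on the remaining ones would return $P^*$. These covariates have coefficient zero when added to the regression on $P^*$. The danger is that a proposed set also makes the coefficient of a true parent nearly vanish. We now bound the probability of this event.

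#### 3.3.1 Probability of a selected cancellation

**Lemma 3.2 (Cancellation).** *Fix $\eta$ and a set $U$ containing $Y$, and let $H=\mathsf{PA}\setminus U$. For each parent $t\in U$,*
$$\Theta^U_{Yt}=\frac{b_t-a\beta_t}{\tau^2},\qquad a=1-g^\top\beta_H,\qquad 0<\tau^2\le\operatorname{Var}_1(Y).$$
*The vector $g$ does not depend on $\beta$. The numbers $b_t$ and $\tau$ depend on $\beta$ only through $\beta_H$.*

*Proof.* Write $\ell^\top x=y-\beta^\top x_{\mathsf{PA}}$, where $x$ now includes $y$. By (1), the precision matrix on $U\cup H$ is $Q+\ell\ell^\top/\sigma^2$. Here $Q$ is free of $\beta$ and dominates the precision matrix of $X_{\mathsf{PA}}$ padded with zeros. In particular, $Q_{HH}$ is positive definite.

Put $\Gamma=-Q_{HH}^{-1}Q_{HU}$. Under the weight $\exp(-x^\top Qx/2)$ with $x_U$ fixed, $\ell^\top x$ is Gaussian. Its mean is $u^\top x_U$ and its variance is $v$, where
$$u=\ell_U-\Gamma^\top\beta_H,\qquad v=\beta_H^\top Q_{HH}^{-1}\beta_H.$$
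Integrating out $x_H$ gives
$$\Theta^U=Q_{UU}-Q_{UH}Q_{HH}^{-1}Q_{HU}+\frac{uu^\top}{\sigma^2+v}.$$
Set $\tau^2=\sigma^2+v$, and let $g$ be column $Y$ of $\Gamma$. Then $u_Y=a$, while $u_t$ is $-\beta_t$ plus a function of $\beta_H$. This proves the formula.

Finally, $Q_{HH}^{-1}\preceq\operatorname{Cov}_1(X_H\mid X_{\mathsf{PA}\setminus H})$. Hence $v\le\operatorname{Var}_1(\beta^\top X_{\mathsf{PA}})$ and $\tau^2\le\operatorname{Var}_1(Y)$. ∎

To produce a cancellation, a search must in effect guess one or two coefficients very accurately. A small sample does not allow this, however many subsets are examined.

**Lemma 3.3 (Pilot sample).** *Let $D$ be a sample of size $n_0\ge1$, and put $G=2\kappa^3\sqrt{mn_0}$. Let $A$ consist of one or two parents, and fix the coefficients outside $A$. Suppose that $B(D)\subseteq[-\kappa,\kappa]^A$ always has Lebesgue measure at most $v$. Under Assumption R,*
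$$\Pr\big(\beta_A\in B(D)\big)\le G^{|A|}v.$$

*Proof.* Bound the density of $\beta_A$ by $\kappa^{|A|}$ and integrate over $\beta_A$ first. The probability is at most
$$\kappa^{|A|}v\int\sup_{\beta_A\in[-\kappa,\kappa]^A}p_\beta(D)\,dD.$$
The third factors in (1) integrate to one. Condition on the observed parent vectors $\mathbf x_j\in\mathbb R^{mn_0}$. After division by $\sigma$, the mean of the response vector ranges over a segment or parallelogram $F$ with side lengths $L_j=2\kappa\|\mathbf x_j\|/\sigma$. The integral over the responses is
$$(2\pi)^{-mn_0/2}\int e^{-\operatorname{dist}(z,F)^2/2}\,dz.$$

For a segment, this equals $1+L_1/\sqrt{2\pi}$. For a parallelogram, split its plane into the interior, four half-strips and four corner sectors. The integral equals
$$1+\frac{L_1+L_2}{\sqrt{2\pi}}+\frac{\operatorname{area}(F)}{2\pi}.$$
In both cases it is at most $\prod_{j\in A}(1+L_j/\sqrt{2\pi})$. Since $\mathbb E L_j^2\le4\kappa^4mn_0$, each factor has $L^2$ norm at most $2\kappa^2\sqrt{mn_0}$. The Cauchy–Schwarz inequality completes the proof. ∎

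**Corollary 3.4.** *Let $Z$ be any set of covariates computed from $D$. For $t\notin Z$, put*
$$q_t=\operatorname{Var}_1(Y)\,\big|\Theta^{Z\cup\{t,Y\}}_{Yt}\big|.$$
*Under Assumption R, for $0<\varepsilon\le1/2$,*
$$\Pr\big(q_t\le\varepsilon\text{ for some }t\in\mathsf{PA}\setminus Z\big)\le40\,\kappa^7s^3mn_0\,\varepsilon\log(2\kappa/\varepsilon).$$

*Proof.* Condition on any internal randomness used to compute $Z$, and fix a parent $t$. By Lemma 3.2, $q_t\le\varepsilon$ implies $|b_t-a\beta_t|\le\varepsilon$. The quantities $a$ and $b_t$ are determined by $Z$ and the other coefficients.

If $|a|\ge1/2$, then $\beta_t$ lies in an interval of length at most $4\varepsilon$. By Lemma 3.3, this case has probability at most $4\varepsilon G$.

If $|a|<1/2$, then $|g^\top\beta_H|>1/2$, so some parent $h\in H$ has $|g_h|\ge1/(2s\kappa)$. Fix $h$ and all coefficients except $\beta_t,\beta_h$. For a set $Z$ with this property, change variables from $\beta_h$ to $a$. The offending pairs $(\beta_t,\beta_h)$ have area at most
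$$2s\kappa\int_{-1/2}^{1/2}\min\Big\{2\kappa,\frac{2\varepsilon}{|a|}\Big\}\,da\le8s\kappa\,\varepsilon\log(2\kappa/\varepsilon).$$
Lemma 3.3 multiplies this area by $G^2$. Summing over $t$ and $h$ gives the claim. ∎

#### 3.3.2 Combining screening and invariance tests

Hats denote estimates from a sample of size $n$, using uncentered second moments. Define
$$\delta(n)=\frac{3}{\sqrt n}\Big(\sqrt{s+2}+\sqrt{2\log\big(4m(d+1)^{s+2}/\alpha\big)}\Big).$$
For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson & Szarek, 2001). Suppose $\delta=\delta(n)\le1/2$. By a union bound, with probability at least $1-\alpha/2$,
$$(1-\delta)\Sigma_{e,UU}\preceq\hat\Sigma_{e,UU}\preceq(1+\delta)\Sigma_{e,UU}\quad\text{for all $e$ and all }|U|\le s+2.\tag{2}$$
Inverting gives
$$(1-\delta)\hat\Theta^U_e\preceq\Theta^U_e\preceq(1+\delta)\hat\Theta^U_e.\tag{3}$$
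Let $\varepsilon\in(0,1/2)$ solve
$$80\,\kappa^7s^3mn_0\,\varepsilon\log(2\kappa/\varepsilon)=\alpha.\tag{4}$$

> **Algorithm 1: Certified search**
>
> **Input:** a pilot sample of size $n_0$ and a fresh sample of size $n$.
>
> 1. If $\delta=\delta(n)>1/2$, return $\emptyset$.
> 2. Run any search on the pilot sample to obtain a set $Z$ with $|Z|\le s$. Use only the fresh sample from here on.
> 3. For each covariate $t\notin Z$, put $U=Z\cup\{t,Y\}$. Discard $t$ if
> $$2\,\widehat{\operatorname{Var}}_1(Y)\Big(|\hat\Theta^U_{Yt}|+\delta\sqrt{\hat\Theta^U_{YY}\hat\Theta^U_{tt}}\Big)\le\varepsilon.$$
> 4. Accept a set $T$ of at most $s$ remaining covariates if, for all $e$,
> $$\|\hat\theta_e(T)-\hat\theta_1(T)\|\le\delta\big(\|\hat\Theta_e^{T\cup\{Y\}}\|+\|\hat\Theta_1^{T\cup\{Y\}}\|\big).$$
> 5. Return the intersection of the accepted sets, or $\emptyset$ if there are none.

Step 3 discards a variable only when its coefficient is demonstrably small. An insignificant coefficient is not enough.

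**Theorem 3.5 (Validity).** *Under Assumption R, Algorithm 1 is honest at level $\alpha$ for all $n_0,n\ge1$ and every search in step 2.*

*Proof.* We may assume $\delta\le1/2$. By (2) and (3), the statistic in step 3 is at least $q_t$, and $\mathsf{PA}$ satisfies the inequality in step 4. This holds except with probability $\alpha/2$. By Corollary 3.4 and (4), every parent outside $Z$ has $q_t>\varepsilon$, except with probability $\alpha/2$. Outside these two events, no parent is discarded and $\mathsf{PA}$ is accepted. The output is then a subset of $\mathsf{PA}$. ∎

In particular, step 2 may be fastICP with imperfect tests and misspecified regressions. Its mistakes can only reduce power.

We say that a model has *margin* $\gamma\in(0,1]$ if the following hold for all $|T|\le s$:

- If $T$ is not invariant, then $\max_e\|\theta_e(T)-\theta_1(T)\|\ge\gamma$.
- If $T\ne P^*$ is minimally invariant, then $\mathsf{MMSE}(T)\ge\mathsf{MMSE}(P^*)+\gamma$.

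These are the two kinds of comparison that MMSE-ICP itself makes.

**Theorem 3.6 (Power).** *Fix a faithful model with $|\mathsf{PA}|\le s$, margin $\gamma$, and all covariance eigenvalues in $[1/\kappa,\kappa]$. In step 2, run MMSE-ICP over sets of size at most $s$. Use the test of step 4 with $\delta(n_0)$, and estimate errors in environment 1. If*
$$\delta(n_0)\le\frac{\gamma}{9\kappa},\qquad n\ge n_0,\qquad\delta(n)\le\frac{\varepsilon}{12\kappa^2},$$
*then Algorithm 1 returns exactly $P^*$ with probability at least $1-\alpha$.*

*Proof.* Assume (2) for both samples, and let $\delta$ refer to the sample in use. Every estimated precision matrix has norm at most $2\kappa$. By (3), all invariant sets pass the test, and any set that passes has violation at most $8\kappa\delta<\gamma$. The tests are therefore all correct. Each estimated MMSE is within $\kappa\delta$ of its true value. By Lemma 3.1 and the margin, $Z=P^*$.

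For a covariate $t\in K$, Lemma 3.1 gives $\Theta^U_{Yt}=0$. By (3), $|\hat\Theta^U_{Yt}|\le2\kappa\delta$. The statistic in step 3 is thus at most $12\kappa^2\delta\le\varepsilon$, and $t$ is discarded.

Every set accepted in step 4 is now invariant and disjoint from $K$, so it contains $P^*$ by Lemma 3.1. The set $P^*$ itself is accepted. ∎

### 3.4 Complexity analysis

Put $\Lambda=s\log(2dm/\alpha)$. Theorem 3.6 applies with
$$n_0=O\Big(\frac{\kappa^2\Lambda}{\gamma^2}\Big),\qquad n=\tilde O\Big(\frac{\kappa^{22}s^6m^2\Lambda^3}{\alpha^2\gamma^4}\Big),$$
where $\tilde O$ hides the squared logarithm of its argument. Given $Z$, step 3 needs at most $d$ regressions. Step 4 is ICP on the remaining covariates.

## 4 The Price of Confidence

### 4.1 A lower bound in terms of the margin

Consider two environments and the model
$$Y=\beta X_0+N_Y,\qquad X_i=2^{-i/2}(Y+X_0)+N_i,\quad i=1,\dots,k.\tag{5}$$
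The noises are standard Gaussian, $X_0$ has variance $e$ in environment $e\in\{1,2\}$, and $\beta$ is uniform on $[1/2,1]$. For $Z\subseteq\{1,\dots,k\}$, put $w(Z)=\sum_{i\in Z}2^{-i}$. Then
$$\Theta^{Z\cup\{0,Y\}}_{Y0}=w(Z)-\beta.$$
For every $\beta$, some set of children cancels the only parent to within $2^{-k}$. When $k$ is large, a search on $n_0$ observations finds a cancellation of order $n_0^{-1/2}$. This is why Algorithm 1 splits the data unevenly.

**Proposition 4.1.** *Let $m=2$, $\kappa\ge72$, $s=d=k+1\ge2$, $\gamma=2^{-k}/36$ and $\alpha<1/2$. Suppose that a procedure using $n$ observations per environment is honest at level $\alpha$. If it returns $P^*$ with probability at least $3/4$ on every model allowed in Theorem 3.6, then*
$$n\ge(288\,\alpha\gamma)^{-2}.$$

*Proof.* Suppose $\beta=w(Z)\ge1/2$. Then $Y\perp X_0\mid X_Z$. The law (5) is also generated by an SCM ordered as $X_0,X_Z,Y$, rest, in which only $X_0$ is perturbed. Take its graph to have all forward edges except $X_0\to Y$. In this graph $P^*=\mathsf{PA}=Z$, and the separating sets are $Z$ and the sets containing $0$.

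We check that this SCM is allowed in Theorem 3.6. Let $Z'\ne Z$ omit $0$, and let $\Theta_e$ be the precision matrix on $Z'\cup\{0,Y\}$. Only its entry $(\Theta_e)_{00}=1/e+\beta^2+w(Z')$ depends on $e$. The reciprocals of the two values differ by at least $1/18$. Marginalizing $X_0$ gives
$$\|\theta_2(Z')-\theta_1(Z')\|\ge\frac{|w(Z')-\beta|}{18}\sqrt{(w(Z')-\beta)^2+w(Z')}\ge\frac{2^{-k}}{36}.$$
So the model is faithful, and its invariance violations are at least $\gamma$. Also, $\mathsf{MMSE}(\{0\})=1$ and $\mathsf{MMSE}(Z)=1/(1+\beta)\le2/3$. The coefficient matrix of (5) has norm at most $\sqrt3$ and cube zero, so the covariance eigenvalues lie in $[1/8,72]$.

The procedure therefore returns $Z$ with probability at least $3/4$ when $\beta=w(Z)$. Put $r=\min\{2^{-k},1/(4\sqrt n)\}$. Increasing $\beta$ by at most $r$ changes the sample law by Kullback–Leibler divergence at most $3nr^2/2$. By Pinsker's inequality, the procedure still returns $Z$ with probability at least $1/2$.

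In model (5), this output is wrong. There are $2^{k-1}$ disjoint intervals $[w(Z),w(Z)+r)$ in $[1/2,1]$, with total probability $2^kr$. Honesty gives $\alpha\ge2^kr/2$. Since $\alpha<1/2$, we must have $r=1/(4\sqrt n)$, and the bound follows. ∎

### 4.2 The exact exponent

We now fix a model, take $s=d$, and let $\alpha\to0$.

A *structure* specifies a graph whose parameters are free in environment 1. For every other environment, it specifies which coefficients and variances are unchanged, which are free, and which coefficients are set to zero. The mechanism of $Y$ is unchanged. This covers perfect, imperfect and noise interventions with positive noise variances. Parameters can be recovered by regression, so the covariance tuples of a structure form a connected analytic manifold $\mathcal M$.

Call $\Sigma^\circ\in\mathcal M$ *regular* if every set $T$ that is invariant at $\Sigma^\circ$ satisfies two conditions:

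- $T$ is invariant throughout $\mathcal M$, so that $\mathcal M\subseteq\mathcal I_T$.
- The nuisance coordinate $\eta$ of $\mathcal I_T$, restricted to $\mathcal M$, has maximal rank at $\Sigma^\circ$.

Points that are not regular lie in the zero sets of finitely many nonzero analytic functions. Almost every point is therefore regular.

Fix a regular point, with coordinates $(\beta^\circ,\eta^\circ)$ in $\mathcal I_T$. By the constant rank theorem,
$$F_T=\{\beta\in\mathbb R^T:(\beta,\eta^\circ)\in\mathcal M\}$$
is a manifold near $\beta^\circ$. Let $c_T$ be its codimension. If $T$ were the parent set, its coefficients would have to satisfy $c_T$ equations by coincidence for the law to lie in $\mathcal M$. Define
$$c(j)=\min\{c_T:\ T\text{ invariant},\ j\notin T\},$$
with $\min\emptyset=\infty$. These numbers are the same at all regular points of $\mathcal M$. By definition, $c(j)=\infty$ exactly when ICP with exact tests reports $j$.

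Let $\mathcal N$ be a neighborhood of $\Sigma^\circ$ in $\mathcal M$. Let $n_j(\alpha)$ be the least sample size at which some procedure, honest at level $\alpha$, reports $j$ with probability at least $3/4$ throughout $\mathcal N$. Honesty is still required over all graphs.

**Theorem 4.2 (Optimal sample size).** *Let $\Sigma^\circ$ be regular. Suppose that, for every invariant $T$, its coordinates $(\beta^\circ,\eta^\circ)$ satisfy the scale bounds of Assumption R strictly. For every covariate $j$ and every sufficiently small compact neighborhood $\mathcal N$, as $\alpha\to0$,*
$$n_j(\alpha)=\begin{cases}\Theta(\log(1/\alpha))&\text{if }c(j)=\infty,\\ \Theta\big(\alpha^{-2/c(j)}\big)&\text{if }1\le c(j)<\infty,\\ \infty&\text{if }c(j)=0.\end{cases}$$
*A single honest procedure, which is told neither $\mathcal M$ nor $\Sigma^\circ$, attains all these upper bounds.*

*Proof.* Constants $C$ may depend on $\kappa$, $\mathcal M$ and $\mathcal N$, and may change between lines.

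*Lower bounds.* Suppose $c=c(j)<\infty$, and let $T$ attain the minimum. Take a small piece of $F_T$ around $\beta^\circ$ that corresponds to points of $\mathcal N$. Consider the vectors $\beta$ within $r/\sqrt n$ of this piece, for a small constant $r$. They lie in $[-\kappa,\kappa]^T$ and fill a volume of at least $n^{-c/2}/C$.

For each such $\beta$, the sample law at $(\beta,\eta^\circ)$ is within Kullback–Leibler divergence $O(r^2)$ of a sample law from $\mathcal N$. For small $r$, the total variation distance is at most $1/4$. The procedure then reports $j$ with probability at least $1/2$.

Now let the true parent set be $T$, the nuisance be $\eta^\circ$, and $\beta$ be uniform on $[-\kappa,\kappa]^T$. Reporting $j$ is an error, so $\alpha\ge n^{-c/2}/C$. This proves the lower bound for $c\ge1$ and the impossibility for $c=0$. (If $T=\emptyset$, the law $\Sigma^\circ$ itself gives $\alpha\ge3/4$.)

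For $c(j)=\infty$, compare $\Sigma^\circ$ with independent standard Gaussian variables, for which $Y$ has no parents. The divergence between the sample laws is at most $Cn$. Applying the data processing inequality to the event that $j$ is reported gives $\frac34\log(1/\alpha)-\log2\le Cn$.

*Upper bounds.* Let $\rho(\Sigma)$ be the distance from $\Sigma$ to $\mathcal N$, measured by the largest operator norm over environments. Report $j$ when
$$\rho(\hat\Sigma)\le L/\sqrt n.$$
For a large constant $L$, this has probability at least $3/4$ throughout $\mathcal N$.

Let $\Sigma$ now be any positive definite tuple. Let $\xi$ be the relative error of $\hat\Sigma$, in the sense of (2). The Gaussian singular value bound gives $\Pr(\xi\ge x)\le Ce^{-nx^2/C}$ for $0\le x\le1/2$. If $j$ is reported, then $\|\hat\Sigma\|\le C$. If also $\xi\le1/2$, then $\rho(\Sigma)\le C\xi+L/\sqrt n$. Consequently,
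$$\Pr_\Sigma(j\text{ is reported})\le C\exp\big(-n\min\{1,\rho(\Sigma)\}^2/C\big).\tag{6}$$

Suppose that the true parent set $T$ omits $j$, so the true law lies in $\mathcal I_T$. If $T$ is not invariant at $\Sigma^\circ$, then $\mathcal I_T$ avoids a ball around $\Sigma^\circ$. For small $\mathcal N$, (6) is then at most $Ce^{-n/C}$.

If $T$ is invariant at $\Sigma^\circ$, write $\mathcal M$ locally as the zero set of a submersion on $\mathcal I_T$. The kernel of its derivative in $\beta$ is the tangent space of $F_T$, so this derivative has rank $c_T$. Choose a nonsingular minor of that size, with columns $A\subseteq T$. By the implicit function theorem, in a small ball around $\Sigma^\circ$, all points of $\mathcal M$ satisfy
$$\beta_A=h(\beta_{T\setminus A},\eta)$$
for a smooth function $h$.

Take $\mathcal N$ inside the concentric ball of half the radius. Outside the larger ball, $\rho$ is bounded below. At points of $\mathcal I_T$ inside it, Lipschitz continuity gives
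$$\rho\ge\|\beta_A-h(\beta_{T\setminus A},\eta)\|/C.$$
Integrate (6) over $\beta_A$ first, using the density bound $\kappa^{c_T}$. The error probability is at most $Cn^{-c_T/2}$, uniformly in $\eta$ and in the coefficient densities.

There are finitely many sets $T$. The test is therefore honest at level $Cn^{-c(j)/2}$ when $c(j)<\infty$, and at level $Ce^{-n/C}$ otherwise.

*A single procedure.* There are finitely many structures and covariates. For each pair, cover the regular points by the interiors of countably many neighborhoods as above, and enumerate all the resulting tests. Use the $i$-th test only when its error bound is at most $2^{-i}\alpha$. Reporting the union of their findings is honest and changes only the constants. ∎

### 4.3 Reading the exponent from the graph

**Proposition 4.3.** *At a regular, faithful point, every $j\in P^*$ satisfies*
$$\mu(j)\le c(j)\le\mu(j)+|P^*|-1.$$

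*Proof.* If $\mu(j)=\infty$, no invariant set omits $j$, so $c(j)=\infty$. Otherwise, the upper bound follows from $c_T\le|T|$ and Lemma 3.1.

For the lower bound, let $T$ be invariant and omit $j$. Put $A=T\cap K$ and $U=P^*\cup A\cup\{Y\}$. By Lemma 3.1, $|A|\ge\mu(j)$, and the entries $\Theta^U_{Yt}$ with $t\in A$ vanish on $\mathcal M$.

Apply Lemma 3.2 in the coordinates of $\mathcal I_T$. The Jacobian of these entries with respect to $\beta_A$ is $-a/\tau^2$ times the identity. The function $a$ is analytic on $\mathcal M$ and equals $1$ when all edge coefficients vanish. It is therefore nonzero at some regular point. There, $F_T$ satisfies $|A|$ independent equations, so $c_T\ge|A|$. The value of $c_T$ is the same at all regular points. ∎

In particular, $c(j)=\mu(j)$ when $P^*=\{j\}$. Table 1 gives three examples. ICP reports nothing in the first two.

| Graph | $c(j)$ | Samples needed to certify $X_j$ |
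|---|---|---|
| $E\to W\to X_j\to Y$ | $1$ | $\Theta(\alpha^{-2})$ |
| $E\to W_i\to X_j\to Y$ for $i=1,\dots,k$ | $k$ | $\Theta(\alpha^{-2/k})$ |
| $E\to X_j\to Y$ | $\infty$ | $\Theta(\log(1/\alpha))$ |

*Table 1: Optimal local sample sizes at regular, faithful points.*

## 5 Discussion

Invariance and minimum error provide different kinds of evidence. For a parent found by ICP, every competing explanation contradicts the data, and the attainable error level falls exponentially in $n$. For the additional parents found by MMSE-ICP, a competing explanation fits the data but requires a coincidence. Under Assumption R this still supports a finite-sample guarantee, but the best error level is generically of order $n^{-c/2}$. Proposition 4.3 suggests a design principle: when a suspected cause cannot be perturbed directly, reach it along several disjoint routes.

The guarantee averages over the coefficients of $Y$. It does not cover systems in which other mechanisms have been tuned to those coefficients, for example by a controller. It also assumes that all mechanisms are linear Gaussian, which ICP does not require. The constants in Algorithm 1 are conservative, and we have not evaluated it on data.

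Three questions remain. First, Theorem 3.6 and Proposition 4.1 agree in $\alpha$ up to logarithms, but leave a gap between $\gamma^{-4}$ and $\gamma^{-2}$. Second, the adaptive procedure of Theorem 4.2 is an existence result, and a practical version would be useful. Third, step 4 of Algorithm 1 still searches over subsets. We do not address its cost, and closely related search problems are NP-hard (Gu et al., 2025).
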